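# Optimal global rates for nonparametric regression with informatively censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** Shi, Wang and Zhang proved that Stone's optimal rates for nonparametric regression survive right censoring, provided that the censoring is independent and certain tail conditions hold. We allow the censoring time to depend on the regression error in an arbitrary, unknown way, and we drop the tail conditions. We assume that the error and the censoring time are jointly independent of the regressor, that the design density is bounded above and below, and that a response can be observed where the regression function is largest. For every known Hölder smoothness $r>0$, we construct a spline estimate that recovers the regression function up to an additive constant, together with its derivatives, at Stone's rates in $L_q$, $2\le q\le\infty$. The law of the error and the censoring time needs no moments, density or smoothness. The additive constant is in general not identifiable, but it is recovered under the assumptions of Shi, Wang and Zhang.

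**Keywords:** nonparametric regression, informative censoring, spline estimate, optimal rates of convergence.

We study the regression model
$$Y=h(X)+\varepsilon, \tag{1}$$
in which $X$ takes values in $\Omega=[0,1]^J$ and $h$ is smooth. The response is censored by a time $C\le+\infty$. The data are $n$ independent copies of $(X,z,\delta)$, where
$$z=\min\{Y,C\},\qquad \delta=1\{Y\le C\}.$$

Shi, Wang and Zhang [1] fitted a least squares spline to the synthetic responses of ref. [2]. For smoothness $r>J/2$ they obtained the squared error $O_P(n^{-2r/(2r+J)})$, which Stone [3] had shown to be optimal for complete data. Local linear and adaptive estimates are treated in refs. [4, 5]. All these results require the censoring to be independent of the error. This fails if, for example, patients with a poor unobserved prognosis tend to leave a trial early.

Without independence, the law of a lifetime is not identifiable from censored observations alone [6]. One remedy is to specify the copula, exactly or parametrically [7, 8]. Regressors offer another: refs. [9, 10] give identification theorems, and ref. [11] studies relative covariate effects.

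The work closest to ours is that of Lewbel and Linton [12]. For constant $C$, they observed that the derivative of $E(z\mid X)$ with respect to $h(X)$ is the probability of being uncensored. They recovered $h$ by integration and gave pointwise limit theory under smoothness conditions on the error law. D'Haultfœuille and Maurel [13] used such an identity, with dependent errors, to estimate linear indices in a Roy model. Formulas (2) and (3) below are bounded versions of these ideas.

We prove that Stone's global rates remain attainable under arbitrary dependence between $\varepsilon$ and $C$, with no smoothness of their law. We need $(\varepsilon,C)$ to be independent of $X$ and the censoring to be nowhere complete. The function $h$ is estimated up to a constant, which is unavoidable. To our knowledge this rate result is new. As in the main theorem of ref. [1], $r$ is known, but our estimate differs from theirs.

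The difficulty is that, however smooth $h$ is, $E(z\mid X)$ may have corners and $E(\delta\mid X)$ may have jumps. We therefore avoid smoothing these functions with high order methods. We solve the derivative identity in weak form on small cubes, and then determine the constants of integration by a multiscale search that loses no logarithmic factor.

## 1 Main results

Write $r=m+\gamma$, with $m\ge0$ an integer and $0<\gamma\le1$. For a multi-index $u$, let $[u]$ be its order and $D^u$ the corresponding derivative. Let $\mathscr H_r$ consist of the functions on $\Omega$ whose derivatives of orders $0,\dots,m$ are bounded by $W$, and whose derivatives of order $m$ are $\gamma$-Hölder with constant $W$. We use three assumptions.

**A1.** $X$ has a density $f$ with $0<b_1\le f\le b_2<\infty$ on $\Omega$.

**A2.** $h\in\mathscr H_r$ for a given $r>0$.

**A3.** The pair $(\varepsilon,C)$ is independent of $X$, and $P(|\varepsilon|\le K,\ \max h+\varepsilon\le C)\ge\kappa$ for some $K>0$ and $0<\kappa<1$.

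For a fixed law, the inequality in A3 says only that $P(\max h+\varepsilon\le C)>0$. Throughout, $n$ is large. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r,J,W,b_1,b_2,K,\kappa$.

Put $U=\arctan z$ and $V=\delta/(1+z^2)$, and define
$$\Phi(\theta)=E\arctan\min\{\theta+\varepsilon,C\},\qquad p(\theta)=E\,\frac{1\{\theta+\varepsilon\le C\}}{1+(\theta+\varepsilon)^2}.$$
By A3 and Fubini's theorem,
$$E(U\mid X)=\Phi(h(X)),\qquad E(V\mid X)=p(h(X)),\qquad \Phi(\theta')-\Phi(\theta)=\int_\theta^{\theta'}p(s)\,ds. \tag{2}$$
On the range of $h$ we have $p_0\le p\le1$, where $p_0=\kappa/\{1+(K+W)^2\}$.

For a cube $R\subset\Omega$, always with sides parallel to the axes, let $\mu(R)=E(U\mid X\in R)$. Let $\theta_R$ be the point of the range of $h$ with $\Phi(\theta_R)=\mu(R)$. Our target is $h_0=h-\theta_\Omega$. On any cube $Q$,
$$h_0=(h-\theta_Q)+\int_{\mu(\Omega)}^{\mu(Q)}\frac{dv}{p(\Phi^{-1}(v))}. \tag{3}$$

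Choose $2\le q\le\log n$, and put $t=(q/n)^{r/(2r+J)}$. Let $k=2^L$ satisfy $t^{-1/r}\le k<2t^{-1/r}$, and put $N=n/k^J$, so that $N\asymp q/t^2$. The dyadic cubes of side $1/k$ are called cells.

Take disjoint subsamples $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of size $\lfloor n/6\rfloor$ and $\mathcal B_l$ of size $\lfloor n2^{-(L-l)/2}/8\rfloor$, $1\le l\le L$. Empty averages are zero. Steps 1–3 apply to any cube $Q\subset\Omega$ of side $1/k$. They use only observations with $X_i\in Q$, and coordinates in which $Q$ is the unit cube.

**Step 1 (shape).** For weights $w=(w_i)$ on $\mathcal A_1$, let
$$\Delta(w)=\sup_E\Big|\sum_iw_i1\{X_i\in E\}-\operatorname{vol}(E)\Big|.$$
Here $E$ ranges over the sets $\{x\in Q:\varphi_1(x)\in I_1,\ \varphi_2(x)\in I_2\}$, where $I_1,I_2$ are intervals and $\varphi_1,\varphi_2$ are polynomials of degree at most $2m+2J$. Choose $w\ge0$ to minimize $\Delta(w)^2+q\sum w_i^2$. These are balancing weights of the kind studied in ref. [14].

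Let $\omega(x)=\prod_jx_j(1-x_j)$, and let $\mathcal P$ be the polynomials of degree at most $m$ that vanish at the origin. Define $g_Q\in\mathcal P$ by the Galerkin equations
$$\sum_iw_i\big\{V_i\,(\omega\nabla g_Q\cdot\nabla\varphi)(X_i)+U_i\operatorname{div}(\omega\nabla\varphi)(X_i)\big\}=0,\qquad\varphi\in\mathcal P. \tag{4}$$
Set $g_Q=0$ if (4) has no unique solution, or if the solution oscillates by more than 1 on $Q$.

**Step 2 (centring).** Divide the line into bins $[jt,(j+1)t)$. Let $\bar V(s)$ be the average of the $V_i$, $i\in\mathcal A_2$, for which $g_Q(X_i)$ lies in the same bin as $s$. The function
$$\Psi(a)=\sum_{i\in\mathcal A_2}\int_a^{g_Q(X_i)}\bar V(s)\,ds$$
is continuous and nonincreasing, and it has a zero in $[\min_Qg_Q,\max_Qg_Q]$. Let $a_Q$ be the smallest such zero.

**Step 3 (slope).** Let $S_Q$ consist of the $\lceil q/t\rceil$ indices $i\in\mathcal A_3$ with the smallest $|g_Q(X_i)-a_Q|$. Ties are broken by index, and $S_Q$ is empty if there are too few observations. Let $\hat p_Q$ be the larger of $t$ and the average of $V_i$ over $S_Q$.

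**Step 4 (search).** Let $Q$ be a cell, with dyadic ancestors $\Omega=Q_0\supset\dots\supset Q_L=Q$, and let $v$ be real. Start from $R_0=\Omega$. At stage $l$, the candidates are the cubes of side $2^{-l}$ with rational vertices that lie in $R_{l-1}$ or in $Q_{l-1}$. Let $R_l$ be the first candidate, in a fixed enumeration, on which the average of the $U_i$, $i\in\mathcal B_l$, is closest to $v$. Put $R(Q,v)=R_L$.

**Step 5 (assembly).** Let $\bar U(R)$ be the average of the $U_i$ with $i\in\mathcal A_1$ and $X_i\in R$. On each cell $Q$, imitate (3) by setting
$$\tilde h=g_Q-a_Q+\int_{\bar U(\Omega)}^{\bar U(Q)}\frac{dv}{\hat p_{R(Q,\,t\lfloor v/t\rfloor)}}. \tag{5}$$
We turn $\tilde h$ into a spline with a standard quasi-interpolant.

**Lemma 1** (ref. [15], Chapter 12). There is a linear map $\Pi$ from bounded measurable functions on $\Omega$ to tensor-product splines of degree $m+1$, with knots at multiples of $1/k$, which reproduces polynomials of degree at most $m$ and satisfies $\sup_Q|\Pi\varphi|\lesssim\sup_{Q^*}|\varphi|$ for each cell $Q$. Here $Q^*$ is the union of the cells at most $m+1$ cells away from $Q$ in each coordinate.

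Our estimate is $\hat h=\Pi\tilde h$. It uses none of $W,b_1,b_2,K,\kappa$.

**Theorem 1.** Under A1–A3, the estimate with $q=4$ satisfies
$$E\,\frac1n\sum_{i=1}^n\big(\hat h(X_i)-h_0(X_i)\big)^2\lesssim n^{-2r/(2r+J)}.$$

**Theorem 2.** Under A1–A3, for $2\le q\le\log n$ and $0\le[u]\le m$,
$$\Big(E\int_\Omega|D^u\hat h-D^uh_0|^q\,dx\Big)^{1/q}\lesssim(q/n)^{(r-[u])/(2r+J)}.$$
The estimate with $q=\log n$ also satisfies
$$E\sup_\Omega|D^u\hat h-D^uh_0|\lesssim(n^{-1}\log n)^{(r-[u])/(2r+J)}.$$

Note that $D^uh_0=D^uh$ when $[u]\ge1$. The next theorem shows in which respects these results are sharp.

**Theorem 3.**

(i) Over the models satisfying A1–A3, the rates of Theorem 2, for fixed $q$ and for the supremum norm, are minimax. This holds even if the error is measured modulo additive constants.

(ii) Suppose that A1–A3 hold, $E\varepsilon=0$ and $P(\min h+\varepsilon>C)>0$. For every $a>0$, the same data arise from the regression function $h+a$ and a mean-zero error $\varepsilon'$ with $(\varepsilon',C)$ independent of $X$.

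(iii) If $\varepsilon$ and $C$ are only separately independent of $X$, then $h$ need not be identifiable even up to a constant.

In the setting of ref. [1] the constant can be restored. Let $F$ and $G$ be the distribution functions of $Y$ and $C$, and let $\tau$ be the upper endpoint of $z$.

**Corollary.** Assume A1 and A2. Suppose that $X,\varepsilon,C$ are mutually independent, $E\varepsilon=0$, $0<\operatorname{Var}\varepsilon<\infty$, $F$ and $G$ are continuous, and $\int_{-\infty}^\tau(1-F)^{-1}dG<\infty$. If $G(\tau)=1$, suppose also that $E[Y^2/(1-G(Y))^2]<\infty$. Let $\bar Y_{KM}$ be the Kaplan–Meier mean. Then
$$\hat h-\frac1n\sum_{i=1}^n\hat h(X_i)+\bar Y_{KM}$$
estimates $h$ itself, in probability, at the rates of Theorems 1 and 2.

These hypotheses follow from those of ref. [1]. Thus its rates are recovered, now for every $r>0$ and also in $L_q$ and in the supremum norm.

## 2 Proof of Theorems 1 and 2

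Write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Both theorems reduce to the bound
$$\Big\|\sup_Q|\tilde h-h_0|\Big\|_q\lesssim t\qquad\text{for every cell }Q. \tag{6}$$
To see this, let $T$ be a Taylor polynomial of $h_0$ of degree $m$ at a point of $Q$. Then $\hat h-h_0=\Pi(\tilde h-T)+(T-h_0)$. Lemma 1, Markov's inequality for polynomials and (6) give
$$\Big\|\sup_Q|D^u(\hat h-h_0)|\Big\|_q\lesssim k^{[u]}t. \tag{7}$$
Summing $q$th powers over the cells proves Theorem 2, since $k^{J/q}\lesssim1$ when $q=\log n$. The proportion of the sample in a cell has $L_2$ norm $O(k^{-J})$. Hence (7) with $q=4$ and the Cauchy–Schwarz inequality prove Theorem 1.

We now prepare the proof of (6). Outside the range of $h$, redefine $p(\theta)$ as $p(\tilde\theta)$, where $\tilde\theta$ is the nearest point of that range, and extend $\Phi$ as its integral. Then (2) still holds, and $p_0\le p\le1$ on the whole line.

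Let $\chi$ be uniform on $(0,1)$ and independent of $(\varepsilon,C)$. Then $p(\theta)=P(\theta\in\mathcal I)$ for the random interval
$$\mathcal I=\{\theta:\ \tilde\theta+\varepsilon\le C,\ \ 1+(\tilde\theta+\varepsilon)^2\le1/\chi\}.$$
Let $\nu(A)$ be the expected number of endpoints of $\mathcal I$ in $A$. It follows that
$$\nu(\mathbb R)\le2,\qquad|p(\theta)-p(\theta')|\le\nu[\theta,\theta']\quad(\theta\le\theta'). \tag{8}$$

We use a standard empirical process bound. Consider a uniformly bounded VC-subgraph class of fixed index, whose members vanish outside an event of probability $\alpha$. For the empirical measure $P_{n'}$ of $n'$ observations,
$$\Big\|\sup_\varphi|P_{n'}\varphi-P\varphi|\Big\|_{2q}\lesssim\sqrt{q\alpha/n'}+q/n'. \tag{9}$$
Indeed, symmetrization and chaining (ref. [16], Sections 2.2, 2.3 and 2.6) bound the left side by a multiple of $(q\|B\|_q)^{1/2}/n'$, where $B$ is binomial $(n',\alpha)$, and $\|B\|_q\lesssim n'\alpha+q$.

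The bound also controls averages over cubes. If $\bar U$ is the sample average of $U$ on $R$, then
$$\bar U-\mu(R)=\frac{(P_{n'}-P)(U1_R)-\bar U\,(P_{n'}-P)1_R}{P(X\in R)}. \tag{10}$$

Call an event negligible if its probability is $O(\exp(-n^c))$ for some constant $c>0$. All estimation errors below are bounded by a power of $n$. Since $q\le\log n$, a negligible event contributes $o(t)$ to their $L_{2q}$ norms.

In Lemmas 2–4, $Q$ is any fixed cube of side $1/k$, rescaled as above, and $P_Q$ is the law of $X$ given $X\in Q$.

**Lemma 2.** The error $e_Q=\inf_c\sup_Q|h-g_Q-c|$ satisfies $\|e_Q\|_{2q}\lesssim t$.

*Proof.* The sets defining $\Delta$ form a VC class. Comparing $w$ with the weights $k^J/(|\mathcal A_1|f(X_i))$ and using (9), we obtain
$$\Big\|\Delta(w)+\big(q\textstyle\sum w_i^2\big)^{1/2}\Big\|_{2q}\lesssim\sqrt{q/N}\lesssim t.$$
Let $\zeta$ be $\Delta(w)$ plus the absolute values of all the sums
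$$\sum w_i\{U_i-\Phi(h(X_i))\}\varphi(X_i),\qquad\sum w_i\{V_i-p(h(X_i))\}\varphi(X_i),$$
where $\varphi$ is a monomial of degree at most $2m+2J$. The weights depend only on the design, so Hoeffding's inequality gives $\|\zeta\|_{2q}\lesssim t$.

Let $g^*$ be a Taylor polynomial of $h$ with $|h-g^*|\le Mt$ on $Q$, where $M\lesssim1$. Let $\varphi$ be a polynomial of degree at most $2m+2J$, and let $I$ be an interval. Write the positive and negative parts of $\varphi$ as integrals of indicators of level sets. This shows that the weights $w$ integrate $\varphi1\{g^*\in I\}$ and $|\varphi|1\{g^*\in I\}$ with error $O(\Delta(w)\sup|\varphi|)$. The same holds for $\varphi\,p(g^*)$, by averaging over $\mathcal I$, and for $\varphi\,\Phi(g^*)$, by the last identity in (2).

Now take $\varphi\in\mathcal P$ with $\sup|\varphi|\le1$, and substitute $g^*$ for $g_Q$ in the left side of (4). We evaluate the result in three steps.

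First, replacing $U_i,V_i$ by $\Phi(h(X_i)),p(h(X_i))$ costs $O(\zeta)$.

Second, we replace $h$ by $g^*$. Inside $\Phi$ this costs $O(t\sum w_i)=O(t+\zeta)$. Inside $p$, by (8), it costs at most a multiple of
$$\sum_{j=1}^J\int\sum_iw_i\,|\partial_jg^*(X_i)|\,1\{|g^*(X_i)-s|\le Mt\}\ \nu(ds).$$
On each coordinate line, $g^*$ has at most $m+1$ monotone pieces. Hence $\int|\partial_jg^*|1\{|g^*-s|\le Mt\}\,dx\lesssim t$, and this cost is also $O(t+\zeta)$.

Third, replacing the weighted sum by an integral costs $O(\zeta)$. The integral is
$$\int_Q\operatorname{div}\{\Phi(g^*)\,\omega\nabla\varphi\}\,dx=0,$$
since $\omega$ vanishes on the boundary. Thus $g^*$ satisfies (4) up to $O(t+\zeta)$.

For $\varphi\in\mathcal P$ with $\sup|\varphi|=1$, we also have
$$\sum w_iV_i\,(\omega|\nabla\varphi|^2)(X_i)\ge p_0\int_Q\omega|\nabla\varphi|^2dx-O(\zeta),$$
and the integral is bounded below by equivalence of norms. If $\zeta$ is below a small constant, (4) therefore has a unique solution within $O(t+\zeta)$ of $g^*-g^*(0)$, and its oscillation is less than 1. Otherwise $e_Q\lesssim1\lesssim\zeta$. In both cases $e_Q\lesssim t+\zeta$. ∎

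**Lemma 3.** There are constants $M_1\ge4$ and $c_1>0$ with the following property. Let $g$ be a polynomial of degree at most $m$ with $|h-g|\le e$ on $Q$, and suppose that its oscillation $\rho$ on $Q$ exceeds $M_1(e+t)$. Put $\lambda(s)=\min\{P_Q(g\le s),P_Q(g\ge s)\}$. Then:

(a) $\rho\lesssim1/k$;

(b) $\lambda(s)\gtrsim1$ whenever $|s-\theta_Q|\le c_1\rho$;

(c) $P_Q(g\in I)\gtrsim t\lambda(s)/\rho$ for every interval $I$ of length $t$ and every $s\in I$.

*Proof.* Since $\rho>0$, we have $m\ge1$, so $h$ is Lipschitz. Thus $\rho\le O(1/k)+2e$, which gives (a).

Equivalence of norms gives $|\nabla g|\lesssim\rho$. For each fixed $\eta>0$, the sets $\{g\le\min g+\eta\rho\}$ and $\{g\ge\max g-\eta\rho\}$ therefore have $P_Q$-measure bounded below. Taking $\eta=1/2$, we find a constant $c>0$ such that
$$\Phi(\theta_Q)\ge\int\Phi(g)\,dP_Q-e\ge\Phi(\min g)+c\rho-e.$$
A symmetric inequality holds at $\max g$. As $\Phi$ is increasing and 1-Lipschitz, for suitable $M_1,c_1$ we get $\theta_Q\in[\min g+2c_1\rho,\ \max g-2c_1\rho]$. Taking $\eta=c_1$ gives (b).

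For (c), truncate $g$ at the endpoints of $I$ and apply the $L_1$ Poincaré inequality on the cube. This yields
$$t\min\{\operatorname{vol}(g\le\inf I),\ \operatorname{vol}(g\ge\sup I)\}\lesssim\rho\operatorname{vol}(g\in I).$$
By A1, $\lambda(s)$ is at most a multiple of the sum of this minimum and $\operatorname{vol}(g\in I)$. Since $t\le\rho$, (c) follows. ∎

**Lemma 4.** The event that $S_Q$ is empty is negligible, and
$$\Big\|\sup_Q|g_Q-a_Q-(h-\theta_Q)|\Big\|_{2q}\lesssim t,\qquad\Big\|\max_{i\in S_Q}|h(X_i)-\theta_Q|\Big\|_{2q}\lesssim t.$$

*Proof.* Condition on $\mathcal A_1$. Shift $g_Q$, $a_Q$ and the bins by a common constant, so that $g=g_Q$ satisfies $|h-g|\le e=e_Q$. For the first bound we must estimate $|a_Q-\theta_Q|$. Always $|a_Q-\theta_Q|\le\rho+e$, so we may suppose that $\rho>M_1(e+t)$.

For $|a-\theta_Q|\le c_1\rho$, put $H_a(s)=P_Q(g>s)-1\{s<a\}$. Lemma 3(b) gives $|H_a|\lesssim\lambda$. By Fubini's theorem,
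$$\int H_a\,p\,ds=\int\Phi(g)\,dP_Q-\Phi(a)=\Phi(\theta_Q)-\Phi(a)+O(e).$$
Let $N_Q$ be the number of observations of $\mathcal A_2$ in $Q$. Outside a negligible event, $N_Q\asymp N$. The difference between $\Psi(a)/N_Q$ and $\int H_a\bar V\,ds$ is at most $\rho$ times the uniform error of the empirical distribution function of $g(X)$ in $Q$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this bound has $L_{2q}$ norm $O(t)$.

It remains to control $\int H_a(\bar V-p)\,ds$. Bins on which $\lambda<t$ throughout contribute $O(t\rho)$. By Lemma 3(a) and (c), every other bin $I$ has expected count
$$\asymp NP_Q(g\in I)\gtrsim Nt^2/\rho\gtrsim k.$$
Outside a negligible event, each such count is at least half its expectation. On these bins, (8) shows that the mean of $\bar V(s)$ given the design differs from $p(s)$ by at most $\nu[s-e-t,s+e+t]$. This bound integrates to at most $4(e+t)$.

The remaining part is a linear combination of the conditionally independent, bounded, centred variables $V_i-p(h(X_i))$. Lemma 3(c) gives $\int_I|H_a|\lesssim\rho P_Q(g\in I)$, so every coefficient is $O(\rho/N)$. The combination is piecewise linear in $a$, with $O(n)$ breakpoints. By Hoeffding's inequality and a union bound, its supremum over $a$ has $L_{2q}$ norm $O(\rho\sqrt{\log n/N})=O(t)$.

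Consequently, outside a negligible event,
$$\sup_{|a-\theta_Q|\le c_1\rho}|\Psi(a)/N_Q-\Phi(\theta_Q)+\Phi(a)|\le\Xi,$$
where $\Xi$ has conditional $L_{2q}$ norm $O(e+t)$. If $\Xi<p_0c_1\rho$, monotonicity places every zero of $\Psi$ within $\Xi/p_0$ of $\theta_Q$. Otherwise $|a_Q-\theta_Q|\le\rho+e\lesssim\Xi+e$. Lemma 2 now gives the first bound.

For the second, apply Lemma 3 to the Taylor polynomial $g^*$. If its oscillation is at most $M_1(M+1)t$, then $|h-\theta_Q|\lesssim t$ on all of $Q$. Otherwise the lemma shows that $|h-\theta_Q|\lesssim t$ on a set of $P_Q$-measure $\gtrsim kt$. In either case, the expected number of observations of $\mathcal A_3$ in this set is of larger order than $q/t$.

Outside a negligible event, the set therefore contains at least $\lceil q/t\rceil$ of them. The definition of $S_Q$ then gives
$$\max_{i\in S_Q}|h(X_i)-\theta_Q|\le O(t)+2\sup_Q|g_Q-a_Q-(h-\theta_Q)|.\qquad∎$$

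**Lemma 5.** If $Q$ is a cell and $v$ lies between $\mu(\Omega)$ and $\mu(Q)$, then $\|\mu(R(Q,v))-v\|_{2q}\lesssim t$.

*Proof.* Let $\eta_l$ be the supremum, over the candidates $R$ at stage $l$, of the absolute difference between the sample average and $\mu(R)$. The candidates are independent of $\mathcal B_l$, and they lie in a set of probability $O(2^{-lJ})$. By (9) and (10),
$$\|\eta_l\|_{2q}\lesssim\big(q2^{lJ}/|\mathcal B_l|\big)^{1/2}\lesssim t\,2^{-(L-l)/4}.$$

As a cube of half the side moves within a cube $R$, its $\mu$-value varies continuously and so fills an interval. This interval contains $\mu(R)$, which is a weighted average of the values of the $2^J$ children of $R$. The values at rational positions are dense in the interval. Hence, for every $l$,
$$|\mu(R_l)-v|\le|\mu(R_{l-1})-v|+2\eta_l.$$
For some $l_*$, the number $v$ lies between $\mu(Q_{l_*-1})$ and $\mu(Q_{l_*})$. The interval associated with $Q_{l_*-1}$ contains both values, so $|\mu(R_{l_*})-v|\le2\eta_{l_*}$. Thus $|\mu(R_L)-v|\le2\sum_l\eta_l$, and the lemma follows. ∎

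By (3), (5) and Lemma 4, the following lemma completes the proof of (6).

**Lemma 6.** For each cell $Q$, the difference between the integrals in (5) and (3) has $L_q$ norm $O(t)$.

*Proof.* For integers $j$ with $|jt|\le3$, put $S_j=S_{R(Q,jt)}$ and $\theta_j=\Phi^{-1}(jt)$. The points $\theta_j$ are at least $t$ apart. Let $\bar V_j$ and $\bar p_j$ be the averages of $V_i$ and $p(h(X_i))$ over $S_j$.

Let $\mathcal F$ be generated by all the data except the pairs $(z_i,\delta_i)$, $i\in\mathcal A_3$. The sets $S_j$ are $\mathcal F$-measurable. By Lemma 4 and Hoeffding's inequality, outside a negligible event all $S_j$ are nonempty and all $\bar V_j\ge p_0/2>t$.

The integrand in (5) is then bounded. By (9) and (10), we may replace its limits by $\mu(\Omega)$ and $\mu(Q)$ at a cost of $O(t)$ in $L_q$. Let $\mathcal J$ be the nonrandom set of $j$ for which $[jt,(j+1)t]$ lies between these limits, so that $|\mathcal J|\lesssim1/t$. At most two incomplete intervals remain, and they contribute $O(t)$. Up to sign, the rest of the difference is $T_1+T_2+T_3$, where
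$$T_1=\sum_{j\in\mathcal J}\int_{jt}^{(j+1)t}\Big(\frac1{\bar p_j}-\frac1{p(\Phi^{-1}(v))}\Big)dv,$$
$$T_2=-t\sum_{j\in\mathcal J}\frac{\bar V_j-\bar p_j}{\bar p_j^{\,2}},\qquad|T_3|\lesssim t\sum_{j\in\mathcal J}(\bar V_j-\bar p_j)^2.$$

Put $\xi_j=p_0^{-1}+t^{-1}\max_{i\in S_j}|h(X_i)-\theta_j|$. The cube $R(Q,jt)$ is independent of $\mathcal A_1,\mathcal A_2,\mathcal A_3$. Lemmas 4 and 5 therefore give $\|\xi_j\|_{2q}\lesssim1$ for $j\in\mathcal J$. By (8),
$$|T_1|\lesssim t\int\sum_j1\{|s-\theta_j|\le t\xi_j\}\,\nu(ds)\le t\int\sum_j\frac{2\xi_j^2}{1+(s-\theta_j)^2/t^2}\,\nu(ds).$$
Minkowski's inequality and the spacing of the $\theta_j$ yield $\|T_1\|_q\lesssim t$.

Given $\mathcal F$, the term $T_2$ is a linear combination of the independent centred variables $V_i-p(h(X_i))$. The sets $S_j$ and $S_l$ can meet only if $|j-l|\le\xi_j+\xi_l$, and there are $O(\sum_j\xi_j)$ such pairs. So the sum of the squared coefficients is at most a multiple of
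$$\frac{t^2}{\lceil q/t\rceil^2}\sum_{j,l}|S_j\cap S_l|\lesssim\frac{t^3}{q}\sum_j\xi_j.$$
Hoeffding's inequality gives $\|T_2\|_q\lesssim t\,\|t\sum_j\xi_j\|_q^{1/2}\lesssim t$.

Finally, $\|(\bar V_j-\bar p_j)^2\|_q\lesssim q/\lceil q/t\rceil\le t$, so $\|T_3\|_q\lesssim t$. ∎

## 3 Proof of Theorem 3 and the Corollary

(i) The class contains the uncensored model with uniform design, $C=+\infty$ and normal errors of a small fixed variance. Stone [3] proved that in this model the stated rates are lower bounds for estimating $D^uh$. His proof uses sums of small bump functions, so it applies to $\mathscr H_r$.

Suppose that $T_n$ estimated $h$ modulo constants at a faster rate. The error of $T_n-\int_\Omega T_n+n^{-1}\sum Y_i$ as an estimate of $h$ is at most twice that of $T_n$, plus $O_P(n^{-1/2})$. This would contradict Stone's bound.

(ii) Let $B=\{\min h+\varepsilon>C\}$ and $\varepsilon'=\varepsilon+a1_B/P(B)-a$. Then $E\varepsilon'=0$, and $(\varepsilon',C)$ is independent of $X$. The new response is $h(X)+a+\varepsilon'=Y+a1_B/P(B)$. It differs from $Y$ only on $B$, where both are censored.

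(iii) Let $\varepsilon$ be uniform on $[-1,1]$ and independent of $X$, and let $|h|\le1/2$. Put $C=2$ if $|Y|\le1/2$, and $C=-2$ otherwise. Since $P(|Y|\le1/2\mid X)=1/2$, the time $C$ is independent of $X$. Given $X$, with probability $1/2$ we observe $\delta=1$ with $z$ uniform on $[-1/2,1/2]$. Otherwise we observe $(z,\delta)=(-2,0)$. This law does not depend on $h$. ∎

For the Corollary, note that if $G(\tau)<1$, then $Y\le\tau$ almost surely. So in both cases $G(Y)<1$ almost surely and $E[Y^2/(1-G(Y))^2]<\infty$.

Choose $a<b$ with $P(\varepsilon\le a)>0$ and $P(\varepsilon>b)>0$. By A1 and the continuity of $h$, we have $P(Y>\max h+a)>0$. Hence $G(\max h+a)<1$, and A3 holds for some $K$ and $\kappa$.

For continuous $F,G$ with $G(Y)<1$ almost surely, Stute's central limit theorem [17] gives $\bar Y_{KM}-EY=O_P(n^{-1/2})$ provided that
$$E\frac{Y^2}{1-G(Y)}<\infty,\qquad E\Big[|Y|\Big(\int_{-\infty}^Y\frac{dG}{(1-F)(1-G)^2}\Big)^{1/2}\Big]<\infty.$$
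The inner integral is at most $(1-G(Y))^{-2}\int_{-\infty}^\tau(1-F)^{-1}dG$, so both conditions hold. The error of the estimate in the Corollary equals
$$(\hat h-h_0)-\frac1n\sum_i(\hat h-h_0)(X_i)+\Big(\bar Y_{KM}-\frac1n\sum_ih(X_i)\Big).$$
The second term is a constant of order $O_P(t)$, by (7) and the Cauchy–Schwarz argument used for Theorem 1. The third is a constant of order $O_P(n^{-1/2})$. The Corollary now follows from Theorems 1 and 2. ∎
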